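# A Short Proof of the Regret Guarantee for Online Reward Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing a shaping reward in reinforcement learning can be treated as online model selection. Zhang et al. (2025) follow this route with ORSO and bound the regret of every candidate in terms of that of a dominant one. Their analysis combines an induction, two imported results on regret balancing, and a long chain of estimates. We give a short, self-contained proof in which a single inequality, read off from the selection rule, controls play counts, estimated regret coefficients and doublings together. The proof recovers the full guarantee, lowers its constant 6 to 5, and allows arbitrary tie-breaking. It also shows that each candidate's regret exceeds the dominant candidate's by at most an additive square-root term.

## 1 Introduction

An agent trained on a well-chosen shaping reward can learn much faster than one trained on the task reward alone. Which shaping reward is well chosen usually becomes clear only during training, so a limited budget has to be divided among candidates of unknown quality.

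Online Reward Selection and Policy Optimization (ORSO; Zhang et al., 2025) leaves this division to a model selection algorithm. Its main theoretical result, Lemma 4.4 of that paper, concerns Doubling Data-Driven Regret Balancing (D³RB; Pacchiano et al., 2024). Suppose one of $K$ learners, denoted $\star$, dominates the others and improves on average. The result says that, when the confidence intervals are valid, the regret of each learner $i$ after $T$ rounds satisfies

$$
R_T^i\;\le\;6\,d_T^\star\sqrt{n_T^\star+1}+5c\sqrt{(n_T^\star+1)\ln\frac{K\ln T}{\delta}}. \tag{1}
$$

Here $n_T^\star$ is the number of plays of $\star$ and $d_T^\star$ is its current regret coefficient.

We derive (1) from one inequality between integers. If a learner is selected for the $n$-th time after $k$ doublings, and $\star$ has been played $m\ge1$ times, then

$$
4^k(n-1)\le m.
$$

The proof takes about a page and invokes no earlier lemma about D³RB.

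## 2 Preliminaries

**Online Reward Selection.** A *learner* $i\in[K]$ consists of a shaping reward and the policy being trained on it. In round $t$, one learner $i_t$ is played: its policy is trained further and then evaluated on the task reward. Let $\pi^i_{(\ell)}$ be the policy at the $\ell$-th play of $i$. Its expected task reward is $\mathcal J(\pi^i_{(\ell)})\le v^\star$, where $v^\star$ is the optimal value.

As in Pacchiano et al. (2024), task rewards and values lie in $[0,1]$. The proof of Zhang et al. (2025) uses the same normalization when it charges one unit of regret per play. We take $K\ge2$, since (1) is immediate for a single learner, and $T\ge2$, since (1) is undefined at $T=1$.

**Notation.** Let $n_t^i$ be the number of plays of $i$ in rounds $1,\dots,t$, and let $\widehat\mu_t^i$ be the average of the task rewards observed in those plays. Define

$$
u^i_{(n)}=\sum_{\ell=1}^n\mathcal J(\pi^i_{(\ell)}),\qquad
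\mu_t^i=\frac{u^i_{(n_t^i)}}{n_t^i},\qquad
R_t^i=n_t^i\,v^\star-u^i_{(n_t^i)}.
$$

Each play of $i$ increases its regret $R_t^i$ by an amount in $[0,1]$. For $c>0$ and $\delta\in(0,1)$, the confidence radius is

$$
\beta(n)=c\sqrt{\frac1n\ln\frac{K\ln n}{\delta}}.
$$

This expression is defined only for $n\ge2$, so confidence intervals and tests refer to learners played at least twice. Appendix B also treats the variant that assigns a radius to $n=1$.

## 3 Method: Regret Balancing as a Counting Rule

D³RB keeps an estimated regret coefficient $\widehat d_t^{\,i}=2^{k_t^i}d_{\min}$ for each learner. Here $d_{\min}>0$ is a parameter and $k_t^i$ counts the doublings of $i$ through round $t$.

> **Algorithm 1: ORSO with D³RB.** Start with $k_0^i=0$ for all $i$. In round $t=1,2,\dots$:
>
> 1. Select a learner $i$ minimizing the potential $\widehat d_{t-1}^{\,i}\sqrt{\max\{1,n_{t-1}^i\}}$, breaking ties arbitrarily.
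> 2. Play $i$ and update its count and average reward.
> 3. If $n_t^i\ge2$, double the coefficient of $i$ when the following misspecification test triggers:
>
> $$
> \widehat\mu_t^i+\frac{\widehat d_{t-1}^{\,i}}{\sqrt{n_t^i}}+\beta(n_t^i)\;<\;\max_{j:\,n_t^j\ge2}\big(\widehat\mu_t^j-\beta(n_t^j)\big). \tag{2}
> $$

The maximum in step 1 gives an unplayed learner the initial potential $d_{\min}$, as in the original algorithm.

**Idea of the Analysis.** A test that does not trigger compares two *average* regrets. The usual next step is to multiply by the play count $n$, and then to bound the resulting ratios of counts and potentials. We multiply by $n-1$ instead. This loses at most one unit of regret, and $n-1$ is the count that the selection rule saw. The selection rule therefore bounds every resulting term directly.

## 4 Theoretical Guarantees

The definitions and the assumption below are those of Zhang et al. (2025, Section 4), in our notation.

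**Definition 4.1 (Regret coefficient).** Set $d_t^i=\max\{d_{\min},\,R_t^i/\sqrt{n_t^i}\}$, with $d_t^i=d_{\min}$ when $n_t^i=0$.

**Assumption 4.2 (Dominant learner).** Some learner $\star$ satisfies, for all $i\in[K]$ and $n\ge1$,

$$
u^\star_{(n)}\ge u^i_{(n)}\qquad\text{and}\qquad \frac{u^\star_{(n)}}{n}\le\frac{u^\star_{(n+1)}}{n+1}.
$$

**Definition 4.3 (Valid confidence intervals).** Let $\mathcal E$ be the event that $|\widehat\mu_t^i-\mu_t^i|\le\beta(n_t^i)$ for all $i$ and $t$ with $n_t^i\ge2$. The multiplier $c$ is any universal constant for which $\mathbb P(\mathcal E)\ge1-\delta$ on every instance.

**Theorem 4.4.** *Run Algorithm 1 with any $d_{\min}>0$, and suppose that Assumption 4.2 and $\mathcal E$ hold. For $T\ge2$, write*

$$
M=n_T^\star,\qquad d=d_T^\star,\qquad w=c\sqrt{\ln\frac{K\ln T}{\delta}}.
$$

*Then every learner $i$ satisfies*

$$
R_T^i\le5(d+w)\sqrt{M+1}. \tag{3}
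$$

*In particular, (1) holds. If $M\ge1$ and $d_{\min}+w\ge1$, then moreover*

$$
R_T^i\le R_T^\star+(d_{\min}+4w)\sqrt M+2+\log_4M. \tag{4}
$$

Appendix A contains the proof. It is deterministic on $\mathcal E$, so under Assumption 4.2 the bounds hold for all $i$ and $T$ simultaneously with probability at least $1-\delta$.

The coefficient 1 on $R_T^\star$ in (4) cannot be lowered. Take $v^\star=1$ and two learners that always earn $0$. Neither is ever doubled, so each has regret $T/2+O(1)$, while the other terms of (4) are $o(T)$.

## 5 Related Work

**Regret Balancing.** Abbasi-Yadkori et al. (2020) introduced regret balancing, and Pacchiano et al. (2020) paired it with a misspecification test. The way we turn a passed test into a comparison of average regrets comes from the latter paper. Pacchiano et al. (2024) replaced elimination by doubling. Charging one unit of regret per doubling is also taken from the existing analyses of D³RB. Later work studies how D³RB allocates compute (Afshar and Pacchiano, 2025) and develops a Bayesian selection rule (Afshar et al., 2026). The guarantees there are different from (1).

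**The Proof for ORSO.** The closest work, and the only earlier proof of (1) that we know, is Appendix D of Zhang et al. (2025). The fact that $\star$ is never doubled is their Lemma D.1, and our Lemma A.1 condenses their argument for it. Inequality (5) below essentially occurs inside that argument, but the doubling factor is discarded at once. Our contribution is to keep this factor and to multiply by $n-1$, which removes the rest of the machinery:

| Quantity to control | Zhang et al. (2025) | This paper |
|---|---|---|
| Estimated coefficient of $i$ | Imported lemma that potentials agree within a factor 3 | Square root of (5) |
| Ratio of play counts | Carried through the estimates and bounded using that lemma | $(n-1)/m\le1$, by (5) |
| Number of doublings | Imported bound involving $\max_{t\le T}d_t^i$ | Logarithm of (5) |

The shorter argument also accounts for two terms that the printed derivation drops. One is the additive cost $1+\log_2(\max_{t\le T}d_t^i/d_{\min})$ of the doublings, which appears at its start and is never absorbed. The other is the estimation error of $\star$, which is omitted when the test is substituted into the regret bound. Theorem 4.4 shows that the published statement is nevertheless correct.

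## 6 Conclusion

Once the dominant learner is known never to double, the selection rule of D³RB supplies every estimate needed for the ORSO guarantee. The resulting proof is self-contained and gives an additive comparison between the regrets of the learners.

### 6.1 Limitations and Future Work

Like the original result, ours concerns a fixed set of candidates and a learner that dominates from its first play. It does not cover the resampling of reward functions used in ORSO's experiments. A natural next case is a learner that becomes dominant only after an initial training period.

## A Proof of Theorem 4.4

**Lemma A.1 (Counting rule).** *Under Assumption 4.2 and $\mathcal E$, if learner $i$ is played in round $t$, then*

$$
4^{k_{t-1}^i}\,(n_t^i-1)\le\max\{1,n_{t-1}^\star\}. \tag{5}
$$

*Proof.* If $\star$ has not been doubled before round $t$, then (5) follows by comparing the squared potentials of $i$ and $\star$. It therefore suffices to show that $\star$ is never doubled.

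Suppose its first doubling occurs in round $t$, and let $m=n_t^\star\ge2$. Then (5) holds through round $t$. Applied at the latest play of any learner $j$, it gives $n_t^j-1\le m-1$. Assumption 4.2 now yields

$$
\mu_t^j\le\frac{u^\star_{(n_t^j)}}{n_t^j}\le\frac{u^\star_{(m)}}{m}=\mu_t^\star .
$$

On $\mathcal E$, the right side of (2) is thus at most $\mu_t^\star$ and the left side is at least $\mu_t^\star$. The test does not trigger, a contradiction. ∎

*Proof of Theorem 4.4.* Assume that $d_{\min}+w\ge1$. The opposite case arises only for small $d_{\min}$ and $T\le40$, and is settled at the end.

If $M=0$, then (5) gives $R_T^i\le n_T^i\le2$, which proves (3). So let $M\ge1$ and put

$$
A=R_T^\star+(d_{\min}+4w)\sqrt M\;\ge1.
$$

**Plays without a doubling.** Suppose $i$ is played in round $t\le T$ and is not doubled. We claim that $R_t^i\le A+1$. Write $n=n_t^i$, $m=n_t^\star$ and $\widehat d=\widehat d_{t-1}^{\,i}$. The claim is clear if $n\le2$. Otherwise (5) gives

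$$
2\le n-1\le m\qquad\text{and}\qquad \widehat d\sqrt{n-1}\le d_{\min}\sqrt m .
$$

In particular, $\star$ takes part in the maximum in (2). Since the test did not trigger and $\mathcal E$ holds,

$$
\frac{R_t^i}{n}-\frac{R_t^\star}{m}
=\mu_t^\star-\mu_t^i
\le\frac{\widehat d}{\sqrt n}+2\beta(n)+2\beta(m)
\le\frac{\widehat d+4w}{\sqrt{n-1}} .
$$

Multiplying by $n-1$ and using $R_t^i\le n$ proves the claim:

$$
R_t^i-1\le\frac{n-1}{n}R_t^i\le R_t^\star+(d_{\min}+4w)\sqrt m\le A.
$$

**Plays with a doubling.** There are $k=k_T^i$ such plays, and each adds at most $1$ to the regret. Together with the claim, this gives

$$
R_T^i\le A+1+k. \tag{6}
$$

If $k\ge1$, then (5) in the round of the last doubling gives $4^{k-1}\le M$. Hence $k\le1+\log_4M$, and (4) follows.

**Constants.** We have $A\le4(d+w)\sqrt M$, because $R_T^\star\le d\sqrt M$ and $d_{\min}\le d$. We also have $k+1\le\max\{3,\sqrt M\}$, because $k+1\le2^{k-1}\le\sqrt M$ when $k\ge3$. As $d+w\ge1$, inequality (6) gives

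$$
R_T^i\le(d+w)\Big(4\sqrt M+\max\{3,\sqrt M\}\Big)\le5(d+w)\sqrt{M+1}.
$$

The last step uses the Cauchy–Schwarz inequality $4\sqrt M+3\le5\sqrt{M+1}$. This proves (3).

**Short horizons.** Finally, suppose $d_{\min}+w<1$. Here the trivial bound $R_T^i\le n_T^i$ suffices. A valid multiplier has $c^2\ge\frac12$ (Remark 1), so $\frac12\ln(2\ln T)\le w^2<1$, which forces $T\le40$. By concavity and a check at $T=2$ and $T=40$,

$$
25w^2\ge\tfrac{25}{2}\ln(2\ln T)\ge\max\{4,(T+1)/2\}.
$$

If $M=0$, then $n_T^i\le2\le5w$. If $i=\star$, then (3) holds by the definition of $d$. Otherwise $n_T^i\le M+1$ by (5), and $n_T^i+M\le T$. Thus $n_T^i\le(T+1)/2\le25w^2$, and so $n_T^i\le5w\sqrt{M+1}$. ∎

## B Remarks on the Setting

**Remark 1 (The confidence multiplier).** Every $c$ allowed by Definition 4.3 is at least $1/\sqrt2$. To see this, let all observed rewards be independent fair bits. The law of the iterated logarithm (Khintchine, 1924) states that partial sums $S_n$ of such bits satisfy

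$$
\limsup_{n\to\infty}\frac{S_n-n/2}{\sqrt{n\ln\ln n}}=\frac1{\sqrt2}\quad\text{almost surely}.
$$

Some learner is played infinitely often, so $c<1/\sqrt2$ would give $\mathbb P(\mathcal E)=0$.

This fact is used only in the short-horizon paragraph, which lets the theorem cover every $d_{\min}>0$. That paragraph is unnecessary under the condition $d_{\min}\ge1$ of Pacchiano et al. (2024). It is also unnecessary under the condition $d_{\min}\ge c$ in Appendix D of Zhang et al. (2025), since then $d_{\min}+w\ge c\,(1+\sqrt{\ln(2\ln2)})>1$.

**Remark 2 (Bounded values).** Some normalization is necessary for (1). Take two noiseless learners, one optimal and one with regret $\Delta$ per play. The second is played within the first three rounds, while the right side of (1) at $T=3$ is bounded independently of $\Delta$.

**Remark 3 (Testing after the first play).** One may choose a finite $\beta(1)\ge0$ and include learners played once in both (2) and $\mathcal E$. The theorem still holds if $d_{\min}\ge1$, or if ties favor unplayed learners. Only the case $m=1$ of Lemma A.1 is new. If $d_{\min}\ge1$, the left side of (2) is then at least $1$ and the right side is at most $1$. If ties favor unplayed learners, then $n_t^j\le1=m$ for all $j$, and the same comparison of means applies. In the proof of the theorem, a last doubling at the first play means $k=1$, so $4^{k-1}\le M$ remains true.

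**Remark 4 (The monotonicity condition).** Zhang et al. (2025) describe the second inequality of Assumption 4.2 as equivalent to $d^\star_{(n)}$ being nonincreasing, where $d^\star_{(n)}$ is the regret coefficient after $n$ plays. The two conditions differ, as a constant positive regret per play shows. Either suffices for our proof, which uses monotonicity only in Lemma A.1.

Indeed, suppose $d^\star_{(n)}$ is nonincreasing, and let $t$ and $m$ be as in the proof of that lemma. If $d^\star_{(m)}=d_{\min}$, then $\mu_t^\star+d_{\min}/\sqrt m\ge v^\star$, so the test cannot trigger on $\mathcal E$. Otherwise, for $n\le m$, the average regret of $\star$ after $n$ plays equals $d^\star_{(n)}/\sqrt n\ge d^\star_{(m)}/\sqrt m$. This is the comparison that the lemma needs.
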